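# Model detection and optimal rates for the mode varying coefficient model when the error scale may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing selection theory for the mode varying coefficient model estimates every coefficient function at the rate $n^{-t/(2t+1)}$. This can be far from optimal when the error scale depends on the covariates and approaches zero. We show that $n$ should then be replaced by a matrix $J_n$, which solves an explicit fixed point equation. For centred errors whose unknown scale belongs to a finite-dimensional family, we estimate the coefficient functions with error $J_n^{-t/(2t+1)}$ and their averages with error $J_n^{-1/2}$. We separate zero, constant and varying coefficients at correspondingly weak signals, and we give lower bounds. In the simulation designs of Ma, Du and Wang, all slopes but one have minimax rate $n^{-t/(t+1)}$, and the sharp threshold for selecting them as constants is $n^{-(2t+1)/(2t+2)}$. Up to logarithms, the first rate persists for skewed unimodal errors without moments.

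*MSC subject classifications:* Primary 62G08; secondary 62C20.

## 1 Introduction

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent observations from the varying coefficient model [9]
$$Y=X^\top\alpha(U)+\epsilon.\tag{1.1}$$
Here $X=(X^{(0)},\dots,X^{(p)})^\top$ with $X^{(0)}=1$ and $p$ fixed, $U\in[0,1]$, and $\alpha=(\alpha_0,\dots,\alpha_p)^\top$ is unknown. In the mode version of the model, $X^\top\alpha(U)$ is the conditional mode of $Y$.

Model detection asks whether each $\alpha_j$ is zero, a nonzero constant, or varying. For mean and quantile regression, see [10, 15, 18], and see [12] for minimax estimation. In mode regression, Zhao et al. [24] select variables when the varying part is specified in advance, and Ullah, Wang and Yao [22] allow skewed errors. Ma, Du and Wang [16] combine splines, a Gaussian kernel and SCAD penalties. Their Theorem 1 states that fixed zero and constant coefficients are recognized consistently. Their Theorem 2 gives the $L_2$ rate $n^{-t/(2t+1)}$ for coefficients with $t$ derivatives.

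In both simulation models of [16], the error is a covariate multiplied by noise, so some observations are almost exact. For regular errors, adapting to the scale or to the conditional law improves constants [8, 23]. Irregular or heterogeneous noise can improve rates [3, 6, 7]. The closest work is that of Baby et al. [2]. They treat a linear model with Gaussian covariates and a linear scale, and obtain the optimal total error up to logarithms by updating weights and coefficients alternately.

Varying coefficients create a further difficulty. At the most accurate observations, the estimation error of one function becomes the main noise for the others. We describe this interaction by a matrix equation and attain the resulting rate for each coefficient, without knowing the scale and without logarithmic loss. The rates are never slower than those of [16] and can be polynomially faster.

This main result needs a conditional variance and a smooth dependence of the design on $U$, which [16] does not assume. Theorem 4 removes both requirements, and allows skewness, for the coefficients identified by the accurate observations.

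Section 2 gives the method and the theorems. Section 3 works out the designs of [16], Section 4 concludes, and the Appendix contains the proofs.

## 2 Main Results

We write $\|\cdot\|$ for the $L_2[0,1]$ norm, $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Put $\rho=2t/(2t+1)$.

The error scale is $\sigma(x)=|P_0(x)|^\gamma$. The exponent $\gamma>0$ is known, and $P_0$ is an unknown element of a known $D$-dimensional linear space $\mathcal P$ of Borel functions. For example, $\gamma=1/2$ covers all polynomial variance functions of a given degree. The scale needs to be correct only up to constant factors.

### 2.1 The effective information matrix

If a preliminary fit has mean squared error matrix $S$, its residual at $x$ has variance about $\sigma^2(x)+x^\top Sx$. The information in one residual is therefore
$$G(S)=\mathbb E\,\frac{XX^\top}{\sigma^2(X)+X^\top SX}.$$
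Smoothing $n$ residuals should produce the new error matrix $\Phi(S)=\{nG(S)\}^{-\rho}$. This motivates defining $J_n\succ0$ by
$$J_n=n\,\mathbb E\,\frac{XX^\top}{\sigma^2(X)+X^\top J_n^{-2t/(2t+1)}X}.\tag{2.1}$$
Lemma A.1 shows that the solution exists and is unique. Set
$$\Sigma_n=J_n^{-\rho},\qquad \delta_j^2=(\Sigma_n)_{jj},\qquad \tau_j^2=(J_n^{-1})_{jj}.$$

Equation (2.1) resembles Tyler's scatter equation [21] and Sollich's approximation of Gaussian process learning curves [17]. The algorithm below uses the alternation of [2] and the correction of residuals on growing fresh samples, as in Krieg [13].

### 2.2 Algorithm

Fix $\beta>2t+1$ and let $\ell=\lceil n^{1/(2\beta)}\rceil$. Let $\Pi_k$, with kernel $\Pi_k(u,u')$, be the $L_2[0,1]$ projection on piecewise polynomials of degree less than $\beta$ over $k$ equal bins. Let $M$ be the least nonnegative integer with $2t\rho^M\log n\le1$.

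Split the sample into two halves and run the following on each. Start from $a=0$ and $\Sigma=\mathbf I$. At stage $m=0,\dots,M$, put $b=b_m=2^{M-m}$ and $r_i=Y_i-X_i^\top a(U_i)$. Each of the three steps uses its own fresh block of $N=\lfloor n/(12b)\rfloor$ observations.

**Step 1 (weights).** For $P\in\mathcal P$, let $\xi_i(P)=1$ if $|r_i|<|P(X_i)|^\gamma$, and $\xi_i(P)=-1$ otherwise. Accept $P$ if $\sum_{i\in\mathcal I}\xi_i(P)\le\log^2n$ for every set
$$\mathcal I=\big\{i:\ |P(X_i)|>|Q(X_i)|,\ \ |P(X_i)|>z\,(X_i^\top\Sigma X_i)^{1/(2\gamma)}\big\},\qquad Q\in\mathcal P,\ z\ge0.\tag{2.2}$$
Let $\hat\sigma(x)\in[0,\infty]$ be the supremum of $|P(x)|^\gamma$ over accepted $P$, and put $w(x)=1/\{\hat\sigma^2(x)+x^\top\Sigma x\}$.

**Step 2 (information).** Compute
$$\hat H(u)=\frac1N\sum_i w(X_i)X_iX_i^\top\Pi_\ell(u,U_i),\qquad \hat H=\int_0^1\hat H(u)\,du.$$
Let $n\hat H=\sum_\nu\lambda_\nu v_\nu v_\nu^\top$ be a spectral decomposition. Let $k_\nu$ be the least number in $\{1,2,4,\dots\}$ that is at least $\lambda_\nu^{1/(2t+1)}$.

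**Step 3 (update).** With $R_i=\hat H(U_i)^{-1}w(X_i)X_ir_i$, put
$$a_{[k]}=\Pi_ka+\frac1N\sum_iR_i\,\Pi_k(\cdot,U_i).\tag{2.3}$$
Replace $(a,\Sigma)$ by
$$a'=\sum_\nu v_\nu v_\nu^\top a_{[k_\nu]},\qquad \Sigma'=b^2(n\hat H)^{-\rho}.$$

If a required inverse does not exist, stop and report zero coefficients. Let $\tilde\alpha$ and $\hat J$ be the final $a'$ and $n\hat H$ of the first half.

### 2.3 Selection of the model

Choose any $\omega_n\to\infty$. Put $\hat\tau_j^2=(\hat J^{-1})_{jj}$, and let $k$ be the least number in $\{1,2,4,\dots\}$ that is at least $\hat\tau_j^{-4/(4t+1)}$. In each half, take coordinate $j$ of $a_{[k]}$ at the last stage and subtract its integral. Let $T_j$ be the inner product of these two functions.

Declare $\alpha_j$ varying if $T_j>\omega_n\hat\tau_j^{8t/(4t+1)}$. Otherwise declare it a nonzero constant if $(\int\tilde\alpha_j)^2>\omega_n\hat\tau_j^2$, and zero if not. The corresponding estimates are $\tilde\alpha_j$, $\int\tilde\alpha_j$ and $0$.

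### 2.4 Asymptotic Properties

Let $\mathcal H(t,B)$ contain the functions whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $B$, the last being Hölder with exponent $t-\lceil t\rceil+1$ and constant $B$. For some $t>0$ and an unknown $B\ge1$, assume the following.

- **(C1)** Every $\alpha_j$ belongs to $\mathcal H(t,B)$.
- **(C2)** Given $X=x$, the index $U$ has a density $q(\cdot|x)\in\mathcal H(\beta,B)$ with $q\ge1/B$.
- **(C3)** $\mathbb E(\epsilon|X,U)=0$ and $\mathbb E(\epsilon^2|X,U)\le B\sigma^2(X)$. Where $\sigma(X)>0$, the conditional density of $\epsilon$ is at most $B/\sigma(X)$.
- **(C4)** $G(\mathbf I)\succeq\mathbf I/B$.

Condition (C4) holds for some $B$ unless $X$ lies in a proper subspace, and it requires no moments of $X$. For symmetric unimodal errors, the mean in (C3) is the mode. Symmetry is also the usual way to centre the kernel score, as the proofs in [16] implicitly require. All results are uniform for fixed $B$, so $\alpha$ and the distribution may change with $n$.

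**Theorem 1.** *Assume (C1)–(C4). With probability tending to one, the rule of Section 2.3 correctly classifies every $\alpha_j$ that satisfies one of the following:*

1. *$\alpha_j\equiv0$;*
2. *$\alpha_j$ is constant and $|\alpha_j|\ge\omega_n\tau_j$;*
3. *$\|\alpha_j-\int\alpha_j\|\ge\omega_n\tau_j^{4t/(4t+1)}$.*

**Theorem 2.** *Under (C1)–(C4),*
$$\big\|J_n^{t/(2t+1)}(\tilde\alpha-\alpha)\big\|=O_p(1),\qquad J_n^{1/2}\int_0^1(\tilde\alpha-\alpha)=O_p(1).$$
*In particular, $\|\tilde\alpha_j-\alpha_j\|=O_p(\delta_j)$, and a constant $\alpha_j$ is estimated with error $O_p(\tau_j)$.*

Since $J_n\succeq n\mathbf I/B$ for $n\ge B$, we always have $\delta_j=O(n^{-t/(2t+1)})$. Apart from $\omega_n$, the detection thresholds are at most of order $n^{-1/2}$ and $n^{-2t/(4t+1)}$, the classical testing rates [11].

We prove both theorems under the weaker variance bound
$$\mathbb E(\epsilon^2|X,U)\le B\{\sigma^2(X)+X^\top\Sigma_nX\}.\tag{2.4}$$
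The added term tends to zero and has the size of the squared estimation error. Over this class, $\delta_j$ and $\tau_j$ are optimal for every design and every scale.

**Theorem 3.** *Assume (C2) and (C4), and let $\epsilon$ given $(X,U)$ be $N(0,\sigma^2(X)+X^\top\Sigma_nX)$. Even if this law and the design are known, there are $c,C>0$ such that, for large $n$:*

*(a) every estimator $\hat\alpha_j$ has $\mathbb P(\|\hat\alpha_j-\alpha_j\|\ge c\delta_j)\ge1/8$ for some $\alpha$ satisfying (C1);*

*(b) for $0<\varepsilon\le1$, the worst-case error probabilities under (C1) of any test of $\alpha_j\equiv0$ against $\alpha_j\equiv\varepsilon\tau_j$ sum to at least $1-C\varepsilon$.*

The last theorem concerns the conditional mode without moments or symmetry. It localizes Lee's uniform kernel [14] and constructs an estimator from tests, in the manner of Birgé [4].

**Theorem 4.** *Assume (C1) with $B$ known, and let $U$ have density at least $1/B$. Given $(X,U)$, let $\epsilon$ be unimodal with mode zero and satisfy $\mathbb P(|\epsilon|\le\sigma(X)\mid X,U)\ge3/4$. Suppose that, for some $\kappa>0$,*
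$$\mathbb P\big(\sigma(X)\le h,\ |X|\le B,\ |X^\top v|\ge1/B\mid U=u\big)\ge h^\kappa/B\tag{2.5}$$
*for all $u$, all $h\in(0,1]$ and all $v$ with $v_j=1$. There is a random set $\mathcal C$, constructed without $P_0$ or $\kappa$, such that with probability tending to one*
$$\alpha\in\mathcal C,\qquad \sup_{a\in\mathcal C}\|a_j-\alpha_j\|_\infty\le Ch_n,\qquad h_n=(\log^2n/n)^{t/(\kappa t+1)}.$$

Report for $\alpha_j$ the simplest type that occurs in $\mathcal C$. On this event, the type is never overstated. It is correct whenever $\alpha_j$ is at uniform distance more than $Ch_n$ from all functions of a simpler type.

## 3 Examples

Let $U$ be uniform and independent of $X$, and let $(X^{(1)},\dots,X^{(p)})$ be centred nondegenerate normal. Take $\sigma(x)=|x^{(1)}|^\gamma$ with $\gamma>1/2$. With $\mathcal P$ the space of linear forms, the procedure is not told which covariate drives the scale.

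**Proposition 1.** *Up to constant factors in the order $\preceq$, $J_n$ equals $\operatorname{diag}(n_0,\dots,n_p)$, where*
$$n_j=n^{\frac{(2t+1)\gamma}{t+\gamma}}\quad(j\ne1),\qquad n_1=\begin{cases}n,&\gamma<3/2,\\ n\log n,&\gamma=3/2,\\ n^{\frac{(2t+1)\gamma-2t}{t+\gamma}},&\gamma>3/2.\end{cases}$$
*Thus $\delta_j\asymp n_j^{-t/(2t+1)}$ and $\tau_j\asymp n_j^{-1/2}$.*

*Suppose further that the errors are known to be exactly $N(0,\sigma^2(X))$. Then conclusion (a) of Theorem 3 holds for $j\ne1$, and (b) holds for $j\ge2$ if $\gamma\le1$. Both hold for $j=1$ if $\gamma\le2$.*

After relabelling, Models 1 and 2 of [16] are the case $\gamma=1$, and all four of their error laws satisfy (C3). For their skewed law, the mean and modal coefficients differ only by a constant in coordinate 1. For every other slope we obtain the following orders.

| Problem | Classical order | Order here | Value at $t=3$ |
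|---|---|---|---|
| Estimating a varying coefficient | $n^{-t/(2t+1)}$ | $n^{-t/(t+1)}$, sharp | $n^{-3/4}$ |
| Constant against zero | $n^{-1/2}$ | $n^{-(2t+1)/(2t+2)}$, sharp | $n^{-7/8}$ |
| Varying against constant | $n^{-2t/(4t+1)}$ | $n^{-\frac{2t(2t+1)}{(t+1)(4t+1)}}$ | $n^{-21/26}$ |

If the other coefficients were known, the observation with the smallest $|X^{(1)}|$ would determine a constant to order $n^{-1}$. An unknown varying intercept therefore costs a power of $n$ for every finite $t$.

Condition (2.5) holds here with $\kappa=1/\gamma$ for all $j\ne1$. For $j\ge2$, this follows because $X^{(j)}$ has a bounded conditional density given the other covariates. For $j=0$, reversing the signs of $X^{(1)},\dots,X^{(p)}$ shows that $|X^\top v|\ge1$ with probability at least $1/2$ given $|X^{(1)}|$ and $|X|$.

## 4 Conclusion

Equation (2.1) assigns each coefficient its own estimation rate and detection thresholds, and these are attainable without knowing the scale. Some questions remain open. For an exactly specified scale, our lower bounds cover only the cases in Proposition 1. We have not proved that the third threshold in Theorem 1 is optimal when the scale vanishes. As in [16], $p$ is fixed and $t$ is known.

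## Appendix

Throughout, $n$ is large and $c,C$ depend only on the fixed parameters. On positive definite matrices we use the complete metric [19]
$$d_T(S,S')=\log\min\{A\ge1:\ S'/A\preceq S\preceq AS'\}.$$
We also use four standard facts.

- If $0\prec S\preceq S'$, then $S^\rho\preceq S'^\rho$ (Löwner–Heinz).
- The kernel $\Pi_k(u,u')$ is bounded by $Ck$ and vanishes unless $u,u'$ share a bin. Also, $\|\Pi_kf-f\|_\infty\le Ck^{-s}$ for $f\in\mathcal H(s,B)$ and $s\le\beta$.
- A family of $L$ affine functions on $\mathbb R^m$ has at most $(2L+1)^m$ sign patterns.
- For independent signs with $\mathbb P(\xi_i=1)\le1/4$, Hoeffding's lemma gives $\mathbb Ee^{(\xi_i+1/4)/2}\le1$. Hence

$$\mathbb P\Big(\sum_{i\in\mathcal I}\xi_i>\log^2n-|\mathcal I|/4\Big)\le e^{-(\log^2n)/2}.\tag{A.1}$$

**Lemma A.1.** *The map $\Phi$ has a unique fixed point $\Sigma_n$, and $d_T(S,\Sigma_n)\le(2t+1)\,d_T(S,\Phi(S))$. The matrices $S_m=\Phi^m(\mathbf I)$ decrease to $\Sigma_n$, and*
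$$d_T(S_M,\Sigma_n)\le1,\qquad \mathbf I/B\preceq G(S_m),\qquad G(S_m)^{-1}\preceq Bn^\rho S_m.$$

*Proof.* The argument is the contraction used for Lewis weights in [5]. If $S\preceq AS'$ with $A\ge1$, then $G(S')\preceq AG(S)$, so $\Phi(S)\preceq A^\rho\Phi(S')$. Thus $G$ is nonexpansive, and $\Phi$ is an order preserving $\rho$-contraction. Banach's theorem gives the first assertion, and $J_n=nG(\Sigma_n)$ is the unique solution of (2.1).

Since $\mathbf I/B\preceq G(\mathbf I)\preceq\mathbf I$, we have $n^{-\rho}\mathbf I\preceq S_1\preceq(B/n)^\rho\mathbf I\preceq\mathbf I$. So $S_m$ decreases, $G(S_m)$ increases, and $d_T(S_m,\Sigma_n)\le2t\rho^m\log n$. Finally,
$$G(S_m)^{-1}=nS_{m+1}^{1/\rho}\preceq n(B/n)^{1-\rho}S_{m+1}\preceq Bn^\rho S_m.\qquad\square$$

Now fix a stage $m$ and condition on the earlier stages. Note that $b$ is at most a power of $\log n$, so $N=n^{1-o(1)}$. Put
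$$\Delta=\alpha-a,\qquad s^2(x)=\sigma^2(x)+x^\top\Sigma x,$$
$$K(u)=1+\operatorname{tr}(\Sigma^{-1}\Sigma_n)+\Delta(u)^\top\Sigma^{-1}\Delta(u),\qquad \bar K=\int_0^1K.$$
By (2.4) and (C2),
$$\mathbb E(r^2|X,U)\le BK(U)s^2(X),\qquad \mathbb E(r^2|X)\le B^2\bar Ks^2(X).\tag{A.2}$$
Call the stage *regular* if $\log\bar K$ and $d_T(\Sigma,S_m)$ are at most $(\log\log n)^2$. In a regular stage, Lemma A.1 gives
$$x^\top G(\Sigma)^{-1}x\le n^{\rho+o(1)}s^2(x)\quad\text{for all }x.\tag{A.3}$$
With $w$ held fixed, write $H=\mathbb E\{w(X)XX^\top\}$ and $H(u)=\mathbb E\{w(X)XX^\top q(u|X)\}$.

**Lemma A.2.** *In a regular stage, with probability at least $1-n^{-c}$,*
$$w\le C/s^2,\qquad G(\Sigma)/(C\bar K)\preceq H\preceq CG(\Sigma).$$

*Proof.* Given the covariates, there are only $n^{O(1)}$ sets (2.2). Indeed, they are determined by the signs of $4N$ linear functions of $(P,Q,z)$. We may therefore apply (A.1) to all of them simultaneously.

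For $P=(8B)^{-1/\gamma}P_0$, the density bound in (C3) gives $\mathbb P(\xi_i(P)=1|X_i)\le1/4$. So this $P$ is accepted with the required probability. Then $\hat\sigma\ge\sigma/(8B)$, which proves both upper bounds.

Put $\bar s(x)=(8B^2\bar K)^{1/2}\max\{\sigma(x),(x^\top\Sigma x)^{1/2}\}$. Let $\xi_i^*=1$ if $|r_i|<\bar s(X_i)$, and $\xi_i^*=-1$ otherwise. By (A.2), $\mathbb P(\xi_i^*=-1|X_i)\le1/4$. For every $P$, the set $\{i:|P(X_i)|^\gamma>\bar s(X_i)\}$ has the form (2.2), and $\xi_i(P)\ge\xi_i^*$ on it. Apply (A.1) to $-\xi_i^*$. Outside an event of probability $e^{-c\log^2n}$, this set has at most $T=\lfloor8\log^2n\rfloor$ elements for every accepted $P$.

Add an independent covariate $X_{N+1}$, and define linear functionals $z_i(P)=P(X_i)/\bar s(X_i)^{1/\gamma}$. Call $i\le N+1$ *exposed* if some $P$ has $|z_i(P)|>D$, while $|z_{i'}(P)|>1$ for at most $T$ other indices.

Every finite family in a $D$-dimensional space has a subfamily of size at most $D$ that represents all its members with coefficients in $[-1,1]$. To see this, choose a basis of its span with maximal volume and use Cramer's rule. This is the barycentric spanner of [1].

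Remove $T+1$ such subfamilies in succession. If $|z_{i'}(P)|>1$ for at most $T$ removed indices, one subfamily contains none of them. Then $|z_i(P)|\le D$ for every remaining $i$. Hence at most $D(T+1)$ indices are exposed.

By exchangeability, $N+1$ is exposed with probability at most $n^{-1+o(1)}$. Outside the exceptional event above, it is exposed whenever $X_{N+1}\in\mathcal E=\{\hat\sigma>D^\gamma\bar s\}$. Markov's inequality shows that $\mathbb P(X\in\mathcal E)\le n^{-(1+\rho)/2}$, except with probability $n^{-c}$.

By (A.3), the set $\mathcal E$ then contributes at most $G(\Sigma)/2$ to $G(\Sigma)$. Off $\mathcal E$ we have $w\ge1/(C\bar Ks^2)$, and the lower bound follows. $\square$

**Lemma A.3.** *In a regular stage, condition also on a first block satisfying Lemma A.2. Put $\zeta(u)=\hat H(u)^{-1}\{H(u)-\hat H(u)\}\Delta(u)$. There is an event $\mathcal G$ of the second block, of probability at least $1-n^{-c}$, on which $H/2\preceq\hat H\preceq2H$ and every $\hat H(u)$ is invertible. It satisfies*
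$$\mathbb E\big(|H^{1/2}\zeta(u)|^2;\mathcal G\big)\le\frac{C\ell K(u)}N,\qquad \mathbb E\Big(\Big|H^{1/2}\!\int\zeta\Big|^2;\mathcal G\Big)\le\frac{C\bar K}N.\tag{A.4}$$
*On $\mathcal G$, an observation of the third block satisfies, for bounded $f$,*
$$\mathbb E\{Rf(U)\}=\int(\Delta+\zeta)f,\qquad \mathbb E\{|H^{1/2}R|^2f^2(U)\}\le C\int Kf^2.\tag{A.5}$$

*Proof.* Put $Z=w(X)^{1/2}H^{-1/2}X$ and $g=H^{1/2}\Delta$. By (A.3), Lemma A.2 and the bound $w(x)\,x^\top\Sigma x\le1$,
$$\mathbb EZZ^\top=\mathbf I,\qquad |Z|^2\le n^{\rho+o(1)},\qquad (Z^\top g(u))^2\le K(u).$$
Taking expectations in the last inequality gives $|g(u)|^2\le K(u)$. Define
$$\Gamma(u)=H^{-1/2}H(u)H^{-1/2}\succeq\mathbf I/B,\qquad \Xi(u)=H^{-1/2}\hat H(u)H^{-1/2}-\Gamma(u).$$
By (C2), $\|\mathbb E\Xi(u)\|_{\rm op}\le C\ell^{-\beta}\le Cn^{-1/2}$.

On each bin, the entries of $\Xi-\mathbb E\Xi$ are bounded combinations of a fixed number of centred averages. Their summands have absolute value and variance at most $\ell n^{\rho+o(1)}$. By Bernstein's inequality, the event
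$$\mathcal G=\Big\{\sup_u\|\Xi(u)\|_{\rm op}\le\ell^{-1/2}\Big\}$$
fails with probability at most $C\ell\exp(-n^{1-\rho-1/\beta-o(1)})$. This is small enough because $\beta>2t+1$. The assertions about $\hat H$ and $\hat H(u)$ follow.

Since $\mathbb E\{\Pi_\ell(u,U)^2|X\}\le C\ell$,
$$\mathbb E|\Xi(u)g(u)|^2\le\frac{CK(u)}n+\frac1N\mathbb E\big\{|Z|^2(Z^\top g(u))^2\Pi_\ell(u,U)^2\big\}\le\frac{C\ell K(u)}N.$$
The identity $H^{1/2}\zeta=-(\Gamma+\Xi)^{-1}\Xi g$ now gives the first bound in (A.4).

On $\mathcal G$, replacing $(\Gamma+\Xi)^{-1}$ by $\Gamma^{-1}$ changes this vector by at most $C\ell^{-1/2}|\Xi g|$. The integral of that change has second moment at most $C\bar K/N$. The mean of $\int\Gamma^{-1}\Xi g$ has squared length at most $C\bar K/n$. Because $\Pi_\ell$ is an $L_2$ contraction, its total variance is at most
$$\frac1N\mathbb E\big|\Pi_\ell(\Gamma^{-1}ZZ^\top g)(U)\big|^2\le\frac BN\,\mathbb E\|\Gamma^{-1}ZZ^\top g\|^2\le\frac{C\bar K}N.$$
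This proves (A.4).

The first part of (A.5) follows from $\mathbb E(r|X,U)=X^\top\Delta(U)$. For the second, use $|H^{1/2}R|^2\le C|Z|^2w(X)r^2$, (A.2) and $ws^2\le C$. $\square$

**Proof of Theorem 2.** Fix $A\ge3$, and let $K_m$ be the function $K$ at the start of stage $m$. Let $\Omega_m$ be the event that, at every stage $i<m$, we have $\bar K_i\le Ab_i$ and the events of Lemmas A.2 and A.3 occur. Constants below do not depend on $A$.

On the events of those lemmas,
$$d_T(\Sigma',S_{m+1})\le\rho\,d_T(\Sigma,S_m)+\log(C\bar Kb^2).$$
Summing this recursion gives $d_T(\Sigma,S_m)\le C\log(Ab_m)$ on $\Omega_m$. Stage $m$ is therefore regular on $\Omega_m\cap\{\bar K_m\le Ab_m\}$ for large $n$. On $\Omega_{m+1}$,
$$d_T(\hat H,G(S_m))\le C\log(Ab_m).\tag{A.6}$$
By the min-max principle for eigenvalues, all $k_\nu$ then lie in a nonrandom set $\mathcal K_m$ of at most $C\log(Ab_m)$ powers of two. Since $\lambda_\nu\ge n^{1-o(1)}$, we may assume that its elements exceed $\ell$.

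By (2.3) and (A.5),
$$a_{[k]}-\alpha=(\Pi_k\alpha-\alpha)+\Pi_k\zeta+\chi_k,\tag{A.7}$$
where $\chi_k$ is the conditionally centred average of $R_i\Pi_k(\cdot,U_i)$. For any vector $y$, the Cauchy–Schwarz inequality and $H^{-1}\preceq2\hat H^{-1}$ give
$$\lambda_\nu^\rho(v_\nu^\top y)^2\le2n\lambda_\nu^{\rho-1}|H^{1/2}y|^2\le(4n/k_\nu)|H^{1/2}y|^2.$$
Also $\lambda_\nu^\rho k_\nu^{-2t}\le1$. Hence, on $\Omega_{m+1}$,
$$\big|(n\hat H)^{\rho/2}(a'-\alpha)(u)\big|^2\le C+C\sum_{k\in\mathcal K_m}\frac nk\big|H^{1/2}(\Pi_k\zeta+\chi_k)(u)\big|^2.$$
By (A.4) and (A.5), the conditional expectation of each summand on this event is at most $Cb_m$ times the average of $K_m$ over the bin containing $u$.

For the trace term in $K_{m+1}$, note that $\Sigma_n\preceq K_m(u)\Sigma$. Thus $n\hat H\preceq CK_m(u)J_n$, and $\operatorname{tr}(\Sigma'^{-1}\Sigma_n)\le CK_m(u)/b_m^2$.

Put $y_m=\sup_u\mathbb E\{K_m(u);\Omega_m\}$. We have $y_0\le C$, and the preceding bounds give
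$$y_{m+1}\le1+C\log(Ab_m)\,b_m^{-1}y_m\le1+C_1(\log A)\,b_m^{-1/2}y_m.$$
Consequently, for all $m\le M+1$,
$$y_m\le C\sum_{i\ge0}(C_1\log A)^i2^{-i(i-1)/4}\le C'\sum_{i\ge0}\frac{(\frac12\log A)^i}{i!}=C'A^{1/2}.\tag{A.8}$$
Markov's inequality now yields
$$\mathbb P(\Omega_{M+1}^c)\le\sum_{m=0}^M\frac{y_m}{Ab_m}+2(M+1)n^{-c}\le CA^{-1/2}+o(1).$$

On $\Omega_{M+1}$, (A.6) and Lemma A.1 give $d_T(\hat J,J_n)\le C\log A$. The final $\Sigma'$ is $\hat J^{-\rho}$, so the bound on $y_{M+1}$ proves the first assertion.

Since $\Pi_k$ preserves integrals, $\int(\tilde\alpha-\alpha)$ equals $\int\zeta$ plus the centred average of the $R_i$ at the last stage. The second assertion follows from (A.4) and from (A.5) with $f=1$. As $A$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 1.** Fix $A$ and work on the events $\Omega_{M+1}$ of both halves. Constants may now depend on $A$. On these events $\hat\tau_j\asymp\tau_j$, so $k$ takes boundedly many values. It suffices to treat each nonrandom $k\asymp\tau_j^{-4/(4t+1)}$.

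By (A.7), the two functions defining $T_j$ are $\theta+z_i+x_i$, $i=1,2$. Here $\theta$, $z_i$ and $x_i$ are the $j$th coordinates of $\Pi_k\alpha$, $\Pi_k\zeta$ and $\chi_k$, with their integrals removed. Set $z_i=x_i=0$ off the good event of half $i$.

Since $(H^{-1})_{jj}\le Cn\tau_j^2$, (A.4), (A.5) and (A.8) give, for nonrandom $f$,
$$\mathbb E\|z_i\|^2\le C\ell\tau_j^2,\qquad \mathbb E\langle x_i,f\rangle^2\le C\tau_j^2\|f\|^2.$$
Summing the second bound over an orthonormal basis of the range of $\Pi_k$ gives $\mathbb E\|x_i\|^2\le Ck\tau_j^2$. The second bound also applies conditionally when $f$ depends only on the other half.

Put $\eta=\tau_j^{4t/(4t+1)}$. Then $\sqrt k\,\tau_j^2\asymp\eta^2$ and $k^{-t}\asymp\eta$. Moreover $\ell\le\sqrt k$, because $\tau_j^2\le B/n$. Expanding the inner product gives
$$T_j=\|\theta\|^2+O_p(\eta\|\theta\|+\eta^2).$$

If $\alpha_j$ is constant, then $\theta=0$. In case 3, $\|\theta\|\ge(\omega_n-C)\eta$. The threshold, which is of order $\omega_n\eta^2$, separates these situations with probability tending to one. Cases 1 and 2 are separated because $\int(\tilde\alpha_j-\alpha_j)=O_p(\tau_j)$. Letting $A\to\infty$ completes the proof. $\square$

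**Proof of Theorem 3.** We use the following form of Assouad's lemma [20, Theorem 2.12]. Take a nonzero smooth $\varphi_0$ supported in $(0,1)$, and put
$$f_\omega(u)=\varepsilon k^{-t}\sum_{i=0}^{k-1}\omega_i\varphi_0(ku-i),\qquad \omega\in\{0,1\}^k.$$
These functions lie in $\mathcal H(t,B)$ for small $\varepsilon$. Suppose that the laws at neighbouring vertices have total variation distance at most $1/2$. Then, for some $\omega$, any estimator has expected Hamming error at least $k/4$. Hence it has $L_2$ error at least $c\varepsilon k^{-t}$ with probability at least $1/8$.

(a) Choose an eigenpair $(\lambda,v)$ of $J_n$ with $|v|=1$ and $v_j^2\lambda^{-\rho}\ge\delta_j^2/(p+1)$. Take $\alpha=vf_\omega$ and $k=\lceil\lambda^{1/(2t+1)}\rceil$. By (2.1) and (C2), neighbouring laws have Kullback–Leibler divergence at most $C\lambda\varepsilon^2k^{-2t-1}\le C\varepsilon^2$. Apply Pinsker's inequality and Assouad's lemma.

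(b) Compare $\alpha=0$ with the constant vector $\varepsilon J_n^{-1}e_j/\tau_j$, where $e_j$ is the $j$th coordinate vector. Its $j$th entry is $\varepsilon\tau_j$, and its length is at most $(B/n)^{1/2}$. The divergence is $\varepsilon^2/2$, so Pinsker's inequality gives the claim. $\square$

**Proof of Theorem 4.** A *test* consists of:

- a dyadic interval $I$ of length at least $1/n$;
- a power of two $h\in[n^{-t},1]$ and an element $P\in\mathcal P$;
- two vectors $g,g'$ of polynomials of degree less than $t$, with coefficients in $n^{-t-1}\mathbb Z\cap[-n,n]$.

Its region is
$$\{(x,u):\ u\in I,\ |x|\le B,\ |P(x)|\le1,\ |x^\top(g-g')(u)|\ge8h\}.$$
An observation in the region scores $1$ if $|Y-X^\top g(U)|\le h$, and $-1$ otherwise. The test rejects $a$ if $\sup_I|a-g'|\le h/(2B)$ and the total score exceeds $\log^2n$. Let $\mathcal C$ contain the functions satisfying (C1) that no test rejects.

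Suppose $\sup_I|\alpha-g'|\le h/(2B)$. Within the region, the interval $X^\top g(U)\pm h$ is centred at least $7h$ from the mode. By unimodality, its conditional probability is at most $1/4$. Given the design, only $n^{O(1)}$ tests are distinct. So (A.1) shows that $\alpha\in\mathcal C$ with probability tending to one.

Next choose a power of two $h\in[C_1h_n,2C_1h_n]$. Choose a multiple $P$ of $P_0$ with $\{|P|\le1\}=\{\sigma\le h/2\}$. Suppose that $a$ satisfies (C1) and $\|a_j-\alpha_j\|_\infty>(16B+1)h$.

On a dyadic interval of length $\asymp h^{1/t}$ containing the maximum point, rounded Taylor polynomials $g$ of $\alpha$ and $g'$ of $a$ have errors at most $h/(2B)$. By equivalence of norms on polynomials of bounded degree, $|g_j-g_j'|\ge8Bh$ on a dyadic subinterval $I$ of fixed relative length. By (2.5), the region of this test has probability at least $ch^{\kappa+1/t}$.

Each observation in that region scores $1$ with conditional probability at least $3/4$. The total score $W$ therefore satisfies
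$$\mathbb Ee^{-W/2}\le\exp(-cnh^{\kappa+1/t})\le\exp(-cC_1^{\kappa+1/t}\log^2n).$$
For large $C_1$, we obtain $\mathbb P(W\le\log^2n)\le e^{-\log^2n}$. A union bound over the $n^{O(1)}$ choices of $(I,g,g')$ rejects all such $a$ simultaneously. $\square$

**Proof of Proposition 1.** Put $\kappa=1/\gamma<2$ and $h=n^{-t/(\kappa t+1)}$, so that $nh^{\kappa+1/t}=1$. For $i=0,1$, define
$$F_i(V)=\mathbb E\frac{|X^{(1)}|^{2i}}{|X^{(1)}|^{2\gamma}+V}.$$
For $0<V\le1/2$, direct integration gives $F_0(V)\asymp V^{\kappa/2-1}$. Likewise, $F_1(V)$ has order $1$, $\log(1/V)$ or $V^{3\kappa/2-1}$, according as $\gamma<3/2$, $\gamma=3/2$ or $\gamma>3/2$. Thus $n_1\asymp nF_1(h^2)$, and $n_j=h^{-2/\rho}\asymp nF_0(h^2)$ for $j\ne1$.

*The matrix.* Let $S=\operatorname{diag}(n_j^{-\rho})$. Since $X^\top SX\ge h^2$, we have $nG(S)_{jj}\le Cn_j$, and hence $nG(S)\preceq C\operatorname{diag}(n_j)$.

On the cube $\max_j|x^{(j)}|\le1$ we have $x^\top Sx\le C\{\sigma^2(x)+h^2\}$. This is immediate for $\gamma\le1$. For $\gamma>1$, the bound $F_1(h^2)\ge ch^{3\kappa-2}$ gives $n_1^{-\rho/2}\le Ch^{1-\kappa}$, and $h^{1-\kappa}|x^{(1)}|\le\max\{h,\sigma(x)\}$.

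The normal density is bounded below on this cube. Integrating $xx^\top/\{\sigma^2(x)+h^2\}$ over the cube removes the off-diagonal terms by symmetry, so $nG(S)\succeq c\operatorname{diag}(n_j)$. Therefore $d_T(S,\Phi(S))\le C$, and Lemma A.1 gives the order of $J_n$.

*Conclusion (a) for $j\ne1$.* Use $\alpha_j=f_\omega$ with $k=\lceil h^{-1/t}\rceil$. Neighbouring laws have squared Hellinger distance at most
$$Cnk^{-1}\,\mathbb E\min\{1,\varepsilon^2h^2(X^{(j)})^2/\sigma^2(X)\}\le C\varepsilon^\kappa,$$
and Assouad's lemma applies.

*The remaining lower bounds.* We give the intercept a prior. Let $0\le\varphi\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Put
$$\alpha_0(u)=c_0h\sum_{l\ge0}2^{-l(t+1)}\sum_{m\in\mathbb Z}\theta_{lm}\,\varphi(2^lh^{-1/t}u-m),$$
where the $\theta_{lm}$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. For small $c_0$, every draw satisfies (C1).

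Condition on the design. Write $\alpha_0(U_i)=\psi_i^\top\theta$, let $\Psi$ have rows $\psi_i^\top$, and put $\sigma_i=\sigma(X_i)$ and $\Lambda=\operatorname{diag}(\sigma_i^2)$.

A shift $y$ of the response vector can be produced by shifting $\theta$ by a square summable $z$ and the errors by $y-\Psi z$. The prior density has finite Fisher information. By data processing and subadditivity, the squared Hellinger distance caused by $y$ is at most
$$C\min_z\big\{|z|^2+|\Lambda^{-1/2}(y-\Psi z)|^2\big\}=Cy^\top(\Lambda+\Psi\Psi^\top)^{-1}y.\tag{A.9}$$
The $i$th diagonal entry of this inverse is $1/(\sigma_i^2+V_i)$, where
$$V_i=\psi_i^\top\Big(\mathbf I+\sum_{i'\ne i}\sigma_{i'}^{-2}\psi_{i'}\psi_{i'}^\top\Big)^{-1}\psi_i.$$
Note that $V_i$ does not involve $X_i$.

At level $l$, select a coordinate whose bump equals one at $U_i$. The Cauchy–Schwarz inequality in that coordinate gives
$$\frac{h^2}{V_i}\le c_0^{-2}x_l+\sum_{i'\ne i}\frac{h^2}{\sigma_{i'}^2}\,\mathbf 1\{|U_{i'}-U_i|\le2^{1-l}h^{1/t}\},\qquad x_l=4^{l(t+1)}.$$
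Given $U_i$, the sum exceeds $x_l$ with probability at most
$$Cn2^{-l}h^{1/t}\,\mathbb E\min\{1,h^2/(x_l\sigma^2(X))\}\le C2^{-l}x_l^{-\kappa/2}.$$
Summing over $l$ gives $\mathbb E\{(1+h^2/V_i)^{\kappa/2}|U_i\}\le C$.

The orders of $F_0$ and $F_1$ show that, for all $V>0$,
$$F_\nu(V)\le CF_\nu(h^2)(1+h^2/V)^{\kappa/2}.$$
This holds for $\nu=0$ when $\gamma\le1$, and for $\nu=1$ when $\gamma\le2$.

For $j=1$, take $y_i=X_i^{(1)}f(U_i)$. The signs of the $X_i^{(1)}$ are independent and symmetric given their absolute values, so the off-diagonal terms of (A.9) have mean zero. Its expectation is therefore at most $Cn_1\|f\|^2$. Taking $f\equiv\varepsilon\tau_1$ proves (b). Taking $f$ to be one bump of $f_\omega$, with $k=\lceil n_1^{1/(2t+1)}\rceil$, proves (a) by Assouad's lemma.

For $j\ge2$, let $W$ be the residual of the population regression of $X^{(j)}$ on $X^{(1)}$. It is centred normal and independent of $X^{(1)}$. The shift $y_i=\varepsilon\tau_jW_i$ changes $\alpha_j$ from $0$ to $\varepsilon\tau_j$ and changes $\alpha_1$ by a vanishing constant. The expectation of (A.9) is at most $C\varepsilon^2\tau_j^2n_j\le C\varepsilon^2$, which proves (b). $\square$
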